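\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Shortest-First versus Longest-First for Multi-Stage Care with Reentrance: Thresholds Beyond Two Patients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We study a nurse whose patients return for several stages of care, where a needy patient with $r$ stages left incurs holding cost at rate $r^a$. Liu, Lu and Shi stated that, in a deterministic clearing system with two patients, a threshold on $a$ decides between the shortest-first and longest-first rules. We prove such a threshold theorem for any number of patients of any types, when all services have one fixed length and all rests have another. If the lengths may vary with the visit number, the statement fails even for two patients. We then turn to the model with random arrivals and geometric times. For $a\ge1$ and any load, some optimal policy, which may idle, starts services in longest-first order. Under sufficiently heavy load, the two rules are again separated by a unique threshold, which tends to $1$. Moreover, shortest-first for $a\le1$ and longest-first for $a\ge1$ have optimality gaps that stay bounded as the load tends to one.

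\section{INTRODUCTION}

A hospital patient calls on the same nurse many times before discharge. When several patients are waiting, the nurse has to choose among them. Serving those who are close to discharge shortens the queue. Serving those with a long course of care ahead relieves the patients for whom delay may be most harmful, and it also lets their rest periods overlap with other work. The better choice depends on how fast the cost of delay grows with the amount of care that remains.

Liu, Lu and Shi \cite{LLS} model this choice with a holding cost $r^a$ for a patient who needs the nurse and has $r$ stages left. Their main theorem \cite[Theorem 3]{LLS} concerns two patients, deterministic durations and no arrivals. It states that shortest-first is better below some threshold $\hat a\in[0,1]$ and that longest-first is better above it. In that system the two rules differ in a single decision. For larger and random systems, the evidence in \cite{LLS} comes from simulation.

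In this paper, we remove the restriction to two patients. For deterministic clearing with a common service length and a common rest length, we prove that there is a unique threshold in $[0,1]$ for every number of patients (Theorem~\ref{thm:clear}). The uniqueness argument in \cite{LLS} rests on the convexity of the two costs in $a$, which does not prevent repeated crossings. Indeed, with the visit-dependent lengths allowed there, we find two patients for whom the costs cross three times (Proposition~\ref{prop:ex}). We next consider the stochastic model of \cite{LLS}. For $a\ge1$, the longest-first order is optimal at every load, so that the only remaining decision is when to idle (Theorem~\ref{thm:order}). For loads $\rho$ close to one, we prove that the long-run costs of the two rules have a unique threshold, equal to $1+O(1-\rho)$, and we bound their optimality gaps (Theorem~\ref{thm:heavy}).

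Apart from \cite{LLS}, the closest work concerns chains of equal operations separated by equal delays. Polynomial algorithms are known for the makespan \cite{MS} and for the sum of the completion times of all operations \cite{BKO}; the latter objective is our case $a=1$. When the rest length is a multiple of the service length, the clearing system is a reentrant flow shop \cite{YP}. There, shortest-first minimizes the total completion time \cite[Theorem 4.7]{ABKP}, which is our case $a=0$, and \cite{ABP} treats random numbers of loops. These papers optimize one objective at a time. Our result compares the two rules along the whole family of costs, for any ratio of rest length to service length.

On the stochastic side, the needy and content states come from the Erlang-R model \cite{YM}. Klimov \cite{K} solves the priority problem with immediate feedback, and Huang, Carmeli and Mandelbaum \cite{HCM} obtain asymptotically optimal policies for returning patients in heavy traffic. The leading-order behavior in Theorem~\ref{thm:heavy} agrees with that theory; our contribution there is the bounded error with delayed returns and the uniqueness of the threshold. Feng, Hu and Kuang \cite{FHK} characterize the optimality of fixed priorities in a two-class fluid model with delayed returns and equal holding costs. Among our tools, the sign-change argument is classical \cite{Kar}, the interchange argument is in the tradition of \cite{BVW,TE}, and the heavy-load estimates use the drift method \cite{ES}. The view of time slots as parallel machines appears in \cite{ABKP,ABP}.

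Section~\ref{sec:model} describes the model. Section~\ref{sec:clear} treats the clearing system, and Section~\ref{sec:arr} treats the system with arrivals. Section~\ref{sec:conc} lists the questions that remain. Appendix~\ref{app:not} collects the notation, and Appendix~\ref{app:proof} contains the proofs.

\section{The Model}\label{sec:model}

We use the single-nurse model of \cite{LLS}.

\noindent\textbf{System dynamics and states. }
A patient of type $r\in\{1,\dots,R\}$ requires $r$ services, or stages. A patient who is waiting or in service is \emph{needy}. After a service, the patient is discharged if no stage is left. Otherwise the patient rests in the \emph{content} state and later becomes needy again. Let $X_r(t)$ be the number of needy patients with $r$ stages left in period $t$, counting the current stage.

\noindent\textbf{Decision timeline. }
At the start of a period, a needy patient arrives with probability $\alpha$, and this patient has type $r$ with probability $\theta_r$. If the nurse is free, she then selects a needy patient or idles. At the end of the period, a service in progress finishes with probability $\beta\in(0,1]$, and each patient who was content during the period becomes needy with probability $\gamma\in(0,1]$. All these draws are independent. Service is non-preemptive unless we refer to the \emph{preemptive variant}, in which the nurse chooses afresh in every period.

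\noindent\textbf{Costs and policies. }
For $a\ge0$, let $h(r,a)=r^a$ for $r\ge1$ and $h(0,a)=0$. The cost of a policy $\pi$ over $T$ periods is
\[
J_T^\pi(a)=E\bigg[\sum_{t=1}^T\sum_{r=1}^R h(r,a)X_r(t)\bigg].
\]
Policies may use the whole history, randomize and idle. The \emph{shortest-first} rule $S$ selects a needy patient with the fewest stages left, and the \emph{longest-first} rule $L$ selects one with the most. Neither rule idles while a patient is needy. Tied patients are interchangeable, so tie-breaking does not affect the cost.

\section{Priority discipline in a clearing system}\label{sec:clear}

\subsection{Many-patient queueing system}

Suppose that $n\ge2$ patients of types $r_1\ge\dots\ge r_n\ge1$ are needy at time $0$ and that nobody else arrives. Every service has the same deterministic length, which we take as the unit of time. Every rest has the same length $c>0$, which need not be an integer. Holding cost accrues continuously until all patients are discharged. Put $m=1+\lceil c\rceil$.

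Let $\Delta(a)$ be the total cost under $S$ minus the total cost under $L$. For $y\ge1$, let $D_y$ be the total time that patients spend waiting with at least $y$ stages left under $S$, minus the same quantity under $L$. Time in service costs the same under both rules, so
\begin{equation}\label{eq:Delta}
\Delta(a)=\sum_{y=1}^{r_1}\big(h(y,a)-h(y-1,a)\big)D_y .
\end{equation}

\begin{lemma}\label{lem:D}
In this clearing system:
\begin{enumerate}
\item[(a)] $D_1\le0$.
\item[(b)] $\sum_{y\ge k}D_y\ge0$ for every $k\ge1$.
\item[(c)] There is an integer $y_0\ge0$ such that $D_y<0$ for $1\le y\le y_0$ and $D_y\ge0$ for $y>y_0$.
\end{enumerate}
\end{lemma}

Part (a) says that shortest-first causes no more waiting in total. Part (b) implies that longest-first is at least as good for every increasing convex cost that vanishes at zero. Part (c) is what excludes repeated crossings.

Call an instance \emph{trivial} if all patients have the same type and either that type is $1$ or $n\le m$. The two rules then produce the same schedule up to relabeling.

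\begin{theorem}\label{thm:clear}
Consider any nontrivial clearing instance with $n\ge2$ patients, unit services and a common rest length $c>0$. There is a unique $\hat a\in[0,1]$ such that
\[
\Delta(a)<0\ \text{ for }0\le a<\hat a,\qquad \Delta(\hat a)=0,\qquad \Delta(a)>0\ \text{ for all }a>\hat a .
\]
If $n<m$, then $\hat a=0$. If all types lie in $\{2,\dots,R\}$ and $n\ge 8mR$, then $\hat a\ge1-2(mR/n)^2$.
\end{theorem}

Thus the interval $[0,1]$ cannot be shortened. A nurse with few patients should use longest-first for every $a>0$. A nurse with many returning patients of bounded type should use shortest-first until $a$ is close to $1$.

\subsection{Visit-dependent durations}

The online companion of \cite{LLS} lets the lengths of the $l$th service and the $l$th rest depend on $l$, provided that they are the same for both patients. Theorem~\ref{thm:clear} does not allow this dependence, and the next result shows that the restriction cannot simply be dropped.

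\begin{proposition}\label{prop:ex}
Take two patients of types $16$ and $17$. Let a patient's first service last $10^4$ periods, the sixteenth service $91$ periods, and the rest after the sixteenth service $90$ periods. Let every other service and rest last one period. Then $\Delta(0)<0$, $\Delta(1/4)>0$, $\Delta(1/2)<0$ and $\Delta(1)>0$.
\end{proposition}

Hence \cite[Theorem 3]{LLS} is false for general visit-dependent lengths. The example is consistent with the comparisons made there at $a=0$ and $a=1$.

\section{Priority discipline with random arrivals}\label{sec:arr}

\subsection{Optimal order of service}

We return to the stochastic model of Section~\ref{sec:model} and compare longest-first with all policies.

\begin{theorem}\label{thm:order}
Let $a\ge1$. The following hold for every horizon $T$, every initial state and all $\alpha,\beta,\gamma,\theta$.
\begin{enumerate}
\item[(a)] Some optimal policy, which may idle, gives each service that it starts to a needy patient with the most stages left.
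\item[(b)] If $\beta=1$, or in the preemptive variant, the rule $L$ itself is optimal.
\end{enumerate}
\end{theorem}

Idling cannot be excluded in part (a). Take $T=3$, $\alpha=0$ and $\beta<1$, with one waiting patient who has one stage left and one content patient who has $r$. Compared with starting a service in period $1$, idling can reduce the second patient's expected cost by $\gamma\beta(1-\beta)r^a$, and it adds at most $2$ to the first patient's cost. So idling is strictly better for large $r$.

\subsection{Heavily loaded queueing system}

Fix $\beta$, $\gamma$, $R\ge2$ and $\theta$ with $\theta_R>0$. We start the system empty and vary the load $\rho=\alpha\sum_r r\theta_r/\beta$ through $\alpha$. The letter $K$ denotes finite constants that depend only on $\beta,\gamma,R,\theta$. Define
\[
\bar J^\pi(a)=\liminf_{T\to\infty}\frac{J^\pi_T(a)}{T},\qquad \bar J^*(a)=\inf_\pi\bar J^\pi(a),\qquad
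\omega=\frac{\alpha\sum_r r(r-1)\theta_r+2\rho\beta(1-\rho\beta)}{2\beta(1-\rho)} .
\]
Note that $\omega\ge1/(K(1-\rho))$ for $1/2\le\rho<1$.

\begin{lemma}\label{lem:queues}
Let $1/2\le\rho<1$. For $\pi\in\{S,L\}$, the long-run mean $x_r^\pi$ of $X_r(t)$ exists, and
\[
|x^L_1-\omega|\le K,\qquad x_r^L\le K\ \ (r>1),\qquad |x_R^S-\omega/R|\le K,\qquad x_r^S\le K\ \ (r<R).
\]
\end{lemma}

The two rules therefore carry almost the same amount of unfinished work. Longest-first spreads it over many patients who need one more service, while shortest-first holds it in fewer patients who need $R$.

\begin{theorem}\label{thm:heavy}
In the setting of this subsection, with $1/2\le\rho<1$:
\begin{enumerate}
\item[(a)] $\bar J^S(a)\le\bar J^*(a)+K$ for $0\le a\le1$, and $\bar J^L(a)\le\bar J^*(a)+KR^a$ for $a\ge1$. For each fixed $a\ge 0$, $\bar J^S(a)/\bar J^L(a)\to R^{a-1}$ as $\rho\to1$.
\item[(b)] There is $\rho_0<1$, depending only on $\beta,\gamma,R,\theta$, such that for $\rho\ge\rho_0$ there is a unique $\hat a>0$ with $\bar J^S(a)<\bar J^L(a)$ for $0\le a<\hat a$ and $\bar J^S(a)>\bar J^L(a)$ for $a>\hat a$. It satisfies $|\hat a-1|\le K(1-\rho)$.
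\end{enumerate}
Both parts also hold in the preemptive variant. In that variant, or if $\beta=1$, we have $\hat a\le1$.
\end{theorem}

The costs themselves grow like $1/(1-\rho)$, so the gaps in part (a) are relatively small. Part (a) also shows that Theorem~\ref{thm:order}(b) does not extend to any $a<1$.

\section{Conclusions and Future Work}\label{sec:conc}

A single threshold separates shortest-first from longest-first in every nontrivial clearing system with constant service and rest lengths, and in the stochastic system under heavy load. For $a\ge1$, the longest-first order is optimal in the stochastic system at every load, once the idling decisions are optimized. We have not proved that the threshold is unique in the stochastic system at moderate loads. We also do not know whether $\hat a\le1$ always holds there when $\beta<1$ and service is non-preemptive. The nurse-patient assignment problem of \cite{LLS} is a further direction.

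\appendix

\section{Notations}\label{app:not}

\begin{center}
\begin{tabular}{ll}
\hline
Notation & Description\\
\hline
$S$, $L$ & Shortest-first and longest-first rules\\
$n$, $r_i$ & Number and types of patients in the clearing system\\
$c$, $m$, $\delta$ & Rest length, $m=1+\lceil c\rceil$, and $\delta=\lceil c\rceil-c\in[0,1)$\\
$\Delta(a)$, $D_y$ & Differences in cost and in waiting time, $S$ minus $L$\\
$\alpha$, $\beta$, $\gamma$ & Arrival, completion and return probabilities\\
$\theta_r$, $R$, $\rho$ & Type probabilities, bound on the types, and load\\
$J_T^\pi(a)$, $\bar J^\pi(a)$ & Finite-horizon and long-run average costs\\
\hline
\end{tabular}
\end{center}

\section{Proof}\label{app:proof}

\subsection{Proof of Lemma \ref{lem:D}}

\noindent\textbf{Proof sketch. }
We round the rest length up to an integer and record exactly how this changes the start times. We then describe the two rounded schedules. The main step, Lemma~\ref{lem:compare}, shows that the services which longest-first performs out of priority order still start no later, in total, than under shortest-first.

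\smallskip
Let \emph{visit} $(i,y)$ be the service that patient $i$ receives with $y$ stages left, and call $y$ its \emph{level}. Let $t_i^\pi(y)$ be its start time under $\pi\in\{S,L\}$. Patient $i$ waits for a total of $t_i^\pi(y)-(r_i-y)(1+c)$ at levels $y$ and above. Hence
\begin{equation}\label{eq:D}
D_y=\sum_{i:\,r_i\ge y}\big(t_i^S(y)-t_i^L(y)\big).
\end{equation}
Break ties toward the smaller index under $L$ and toward the larger index under $S$. First visits then occur in the order $1,\dots,n$ under $L$ and in the order $n,\dots,1$ under $S$.

If $n<m$, then $n<1+c$. All first visits end before anyone returns, and nobody waits afterwards. If $p$ patients have type at least $y$, then $D_y=\sum_{i\le p}((n-i)-(i-1))=p(n-p)$. So the lemma holds with $y_0=0$. From now on, assume $n\ge m$.

\smallskip
\noindent\textbf{The rounded system. }
Replace $c$ by $\lceil c\rceil=c+\delta$. Visits then start at integer times, called \emph{slots}, and a patient served in slot $s$ returns in slot $s+m$. In this system, let $z_i^\pi(y)$ be the slot of visit $(i,y)$, let $w_i^\pi=z_i^\pi(r_i)$, and let $B^\pi$ be the first empty slot. Let $v_i^\pi$ be the number of visits of patient $i$ before $B^\pi$, and let $\ell_i^\pi=r_i-v_i^\pi$. Since neither rule idles while a patient waits, $w_i^\pi<B^\pi$. We also write $u_j=r_j+\dots+r_n$.

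\begin{lemma}\label{lem:round}
For $\pi\in\{S,L\}$, we have $t_i^\pi(y)=z_i^\pi(y)-\delta(\ell_i^\pi-y+1)^+$. At most $m-1$ patients have $\ell_i^\pi>0$.
\end{lemma}

\begin{proof}
For integers $s,s'$, the conditions $s'\ge s+1+c$ and $s'\ge s+m$ are equivalent. So the original and rounded schedules agree up to time $B^\pi$, when nobody is needy. The latest visits of the remaining patients occupy disjoint unit intervals within $[B^\pi-m+1,B^\pi]$, whose length is $m-1<1+c$. Repeating these visits with period $1+c$, or with period $m$, creates no overlap. Thus nobody waits again in either system, and a patient's $k$th visit after $B^\pi$ starts $k\delta$ earlier in the original system. For $y\le\ell_i^\pi$, visit $(i,y)$ has $k=\ell_i^\pi-y+1$.
\end{proof}

\noindent\textbf{The shortest-first schedule. }
Put $r_j=0$ for $j>n$. Let $b_i=r_{i+m}+r_{i+2m}+\cdots$, which is nonincreasing in $i$. Let $\lambda_i\in\{0,\dots,m-1\}$ be the residue of $n-i$ modulo $m$.

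\begin{lemma}\label{lem:S}
We have $w_i^S=mb_i+\lambda_i$ and $z_i^S(y)=w_i^S+m(r_i-y)$. For $i<m$,
\[
v_i^S=b_m+r_m-b_i+\ind{\lambda_i<\lambda_m}\le r_m .
\]
\end{lemma}

\begin{proof}
A returning patient has fewer stages left than any patient not yet seen, and at most one patient returns in each slot. By induction, every returning patient is served at once. So patient $i$ uses every $m$th slot from $w_i^S$ on and leaves slot $w_i^S+mr_i$ vacant. These vacancies occur in the order $i=n,n-1,\dots,1$. Patients $n,\dots,n-m+1$ start in slots $0,\dots,m-1$. Therefore the vacancy of patient $i+m$ goes to patient $i$, and the vacancy of patient $m$ is the first empty slot. This gives the formula for $w_i^S$, as well as $B^S=w_m^S+mr_m$.

For $i<m$, we have $0<B^S-w_i^S<mr_m\le mr_i$. Hence $v_i^S=\lceil(B^S-w_i^S)/m\rceil\le r_m$, and substitution gives the stated value.
\end{proof}

\noindent\textbf{The longest-first schedule. }
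Let $\sigma(y)$ be the first slot under $L$ that is empty or holds a visit of level below $y$. Then $\sigma$ is nonincreasing and $\sigma(1)=B^L$. Call visit $(i,y)$ \emph{late} if $z_i^L(y)>\sigma(y)$. A visit that is not late has $z_i^L(y)<\sigma(y)$.

\begin{lemma}\label{lem:L}
If $(i,y)$ is late, then $i<m$ and $z_i^L(y)=i-1+m(r_i-y)$.
\end{lemma}

\begin{proof}
In slot $\sigma(y)$, no needy patient has $y$ or more stages left. Every patient with that many stages left was therefore served in one of the preceding $m-1$ slots. These patients return in distinct residue classes modulo $m$, and each is served at once as long as $y$ or more stages remain. Consequently, a late visit is not a first visit, and it takes place exactly $m$ slots after the patient's previous visit.

Next, for $x\ge2$,
\begin{equation}\label{eq:sigma}
\sigma(x)\ge m\quad\Longrightarrow\quad\sigma(x-1)\ge\sigma(x)+m .
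\end{equation}
Indeed, if $\sigma(x)\le s<\sigma(x)+m$, then slot $s-m$ holds a visit of level at least $x$. That patient returns in slot $s$ with at least $x-1$ stages left.

Now let $(i,y)$ be late, and let $x>y$ be the smallest level at which $(i,x)$ is not late. Then
\[
\sigma(x-1)<z_i^L(x-1)=z_i^L(x)+m<\sigma(x)+m .
\]
By \eqref{eq:sigma}, $\sigma(x)\le m-1$, so $z_i^L(x)\le m-2$. Nobody returns before slot $m$. Hence $x=r_i$ and $z_i^L(x)=i-1$, so $i<m$. The visits $(i,x-1),\dots,(i,y)$ are all late, so they follow at intervals of $m$ slots.
\end{proof}

\noindent\textbf{Comparing the two schedules. }
For $1\le k\le y$, let $Q(k,y)=\{i: r_i\ge y,\ z_i^L(y)>\sigma(k)\}$.

\begin{lemma}\label{lem:compare}
We have $\ell_i^S\ge\ell_i^L$ for every $i$. Moreover, for $1\le k\le y$,
\begin{equation}\label{eq:key}
\sum_{i\in Q(k,y)}\big(t_i^S(y)-t_i^L(y)\big)\ge0 .
\end{equation}
\end{lemma}

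\begin{proof}
By Lemma~\ref{lem:L}, visit $(m,1)$ is not late. So $B^L>z_m^L(1)\ge m-1+m(r_m-1)$, that is, $B^L\ge mr_m$. If $\ell_i^L>0$, then $(i,1)$ is late. Thus $i<m$, and patient $i$ is served in slots $i-1,i-1+m,\dots$. It follows that $v_i^L\ge r_m\ge v_i^S$, which proves the first claim.

If $i\in Q(k,y)$, then $(i,y)$ is late because $\sigma(k)\ge\sigma(y)$. If also $i\ge2$, Lemma~\ref{lem:L} gives
\[
z_{i-1}^L(y)\ge i-2+m(r_{i-1}-y)\ge z_i^L(y)-1\ge\sigma(k).
\]
Slot $\sigma(k)$ holds no visit of level $y$, so $i-1\in Q(k,y)$. Hence $Q(k,y)=\{1,\dots,q\}$ for some $0\le q\le m-1$. For $i\le q$, Lemmas~\ref{lem:round}--\ref{lem:L} give
\begin{equation}\label{eq:each}
\begin{aligned}
t_i^S(y)-t_i^L(y)&=mb_i+\lambda_i-(i-1)-\delta\big[(\ell_i^S-y+1)^+-(\ell_i^L-y+1)^+\big]\\
&\ge mb_i+\lambda_i-(i-1)-(v_i^L-v_i^S),
\end{aligned}
\end{equation}
where the inequality holds because $\delta<1$ and the bracket lies between $0$ and $\ell_i^S-\ell_i^L=v_i^L-v_i^S$.

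Any $m$ consecutive slots before $B^L$ serve $m$ different patients, at least one of whom has index $m$ or more. Therefore $\lfloor B^L/m\rfloor\le u_m$, and $v_i^L\le\lceil B^L/m\rceil\le u_m+1$. Since $u_m=r_m+\sum_{j\le m}b_j$, Lemma~\ref{lem:S} yields
\[
v_i^L-v_i^S\le\sum_{j<m}b_j+b_i+\ind{\lambda_i>\lambda_m}.
\]
Substituting in \eqref{eq:each}, we see that the left side of \eqref{eq:key} is at least
\[
\bigg[(m-1)\sum_{i\le q}b_i-q\sum_{j<m}b_j\bigg]
+\bigg[\sum_{i\le q}\big(\lambda_i-\ind{\lambda_i>\lambda_m}\big)-\binom q2\bigg].
\]
The first bracket is nonnegative because $b_i$ is nonincreasing. The residues $\lambda_1,\dots,\lambda_m$ are distinct, so the $q$ summands in the second bracket are distinct nonnegative integers. That bracket is therefore nonnegative too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
(a) By \eqref{eq:D} and Lemmas~\ref{lem:round} and~\ref{lem:compare}, $D_1\le\sum_i(z_i^S(1)-z_i^L(1))$. That this sum is nonpositive is known \cite[Theorem 4.7]{ABKP}. We include a counting proof for completeness.

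Let $F_1>\dots>F_n$ be the slots of the last visits under $L$. Split $1,\dots,n$ into consecutive blocks of size $m$, the last one possibly smaller. Consider a block $\{j,\dots,j+p-1\}$. By Lemma~\ref{lem:S}, the sum of $z_i^S(1)$ over this block is $m(u_j-p)+\binom p2$. It suffices to show that
\begin{equation}\label{eq:block}
F_j+\dots+F_{j+p-1}\ge m(u_j-p)+\binom p2 .
\end{equation}
The patients who finish in slots $F_j,\dots,F_n$ have at least $u_j$ visits in total. If $p<m$, there are exactly $p$ such patients. They start in distinct slots and each one's visits are at least $m$ apart, which gives \eqref{eq:block}. If $p=m$, count their visits in each window $\{s,\dots,s+m-1\}$ with $s>-m$. Every visit is counted $m$ times. A window with $s<0$ contains at most $s+m$ visits. A window with $s\ge0$ contains at most $m$ visits and at most one per patient, so its count is at most $\#\{j\le k<j+m:F_k\ge s\}$. Thus $mu_j\le\binom m2+\sum_{k=j}^{j+m-1}(F_k+1)$, which rearranges to \eqref{eq:block}.

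(b) By \eqref{eq:D}, $\sum_{y\ge k}D_y$ is the sum of $t_i^S(y)-t_i^L(y)$ over all visits of level at least $k$. Under $L$, exactly $\sigma(k)$ of these visits start at times $0,\dots,\sigma(k)-1$. The start times of the same visits under $S$ cannot have a smaller sum. The remaining visits are the $(i,y)$ with $i\in Q(k,y)$, and \eqref{eq:key} applies to them for each $y$.

(c) First visits start at time $w_i^\pi$ in both the original and the rounded system. Let $j$ be the largest index with $w_j^S>w_j^L$. It exists because $w_1^S>0=w_1^L$.

Let $y<r_j$. By \eqref{eq:D},
\[
D_y-D_{y+1}=\sum_{i:\,r_i=y}(w_i^S-w_i^L)
+\sum_{i:\,r_i>y}\Big[\big(t_i^S(y)-t_i^S(y+1)\big)-\big(t_i^L(y)-t_i^L(y+1)\big)\Big].
\]
Each index in the first sum exceeds $j$, so that sum is nonpositive. In the second sum, Lemmas~\ref{lem:round} and~\ref{lem:S} show that the gap under $S$ equals $m-\delta\ind{\ell_i^S\ge y}$, while the gap under $L$ is at least $m-\delta\ind{\ell_i^L\ge y}$. Since $\ell_i^S\ge\ell_i^L$, that sum is also nonpositive. Hence $D_1\le\dots\le D_{r_j}$.

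Now let $y>r_j$. Every $i$ with $r_i\ge y$ has $i<j$. Slot $w_j^L$ holds a visit of level below $y$, so $\sigma(y)\le w_j^L$. If $(i,y)$ is not late, then
\[
t_i^L(y)<\sigma(y)\le w_j^L<w_j^S<w_i^S\le t_i^S(y).
\]
The late visits of level $y$ are those with $i\in Q(y,y)$, and \eqref{eq:key} applies to them. Hence $D_y\ge0$ for $y>r_j$. Together with the monotonicity up to $r_j$, this proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:clear} and Proposition \ref{prop:ex}}

\begin{proof}[Proof of Theorem \ref{thm:clear}]
We first show that $D_{r_1}>0$. Suppose that $p$ patients have type $r_1$. Under $L$ they start at times $0,\dots,p-1$. Under $S$ they start at $p$ distinct nonnegative integer times. These can be $0,\dots,p-1$ only if $p=n$ and nobody returns by time $n-1$, in which case the instance is trivial.

Take $y_0$ from Lemma~\ref{lem:D}(c). If $y_0=0$, then $D_1=0$ by Lemma~\ref{lem:D}(a). So \eqref{eq:Delta} gives $\Delta(0)=0$ and $\Delta(a)>0$ for $a>0$, and $\hat a=0$. This includes the case $n<m$.

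If $y_0\ge1$, then $\Delta(0)=D_1<0$, while $\Delta(1)\ge0$ by Lemma~\ref{lem:D}(b). By continuity, $\Delta$ has a zero $\hat a\in(0,1]$. For $a>0$, \eqref{eq:Delta} can be written as
\[
\frac{\Delta(a)}{a\,y_0^a}=\int_0^{r_1}D_{\lceil x\rceil}\Big(\frac{x}{y_0}\Big)^a\,\frac{dx}{x}.
\]
The integrand is strictly increasing in $a$ for $x<y_0$ and nondecreasing in $a$ for $x>y_0$. So the left side is strictly increasing, which proves the sign pattern.

It remains to prove the lower bound on $\hat a$. Assume that all types lie in $\{2,\dots,R\}$ and that $n\ge8mR$. Write $H_k=\sum_{y\ge k}D_y\ge0$. There are $u_1-n$ visits of level at least $2$. By Lemma~\ref{lem:L}, at most $mR$ of them come after slot $\sigma(2)$ under $L$, so $\sigma(2)\ge u_1-n-mR$. No visit of level $1$ starts before $\sigma(2)$. Under $S$, we have $t_i^S(1)\le w_i^S+mR$ and $w_i^S\le\sum_{k>i}r_k\le u_1-2i$. Therefore
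\[
-D_1\ge n(u_1-n-mR)+\binom n2-\sum_{i=1}^n(u_1-2i+mR)=\frac{n(n+1)}2-2nmR\ge\frac{n^2}4 ,
\]
and so $H_2=H_1-D_1\ge n^2/4$.

The start times under $L$ sum to at least $\binom{u_1}2$. Hence $H_1$ is at most the sum, over all visits under $S$, of the idle time preceding the visit. This idle time is zero for visits before $B^S$, and it is at most $km$ for a patient's $k$th visit after $B^S$. Thus $H_1\le(m-1)m\binom R2\le m^2R^2/2$.

For $a\le1$, the increments $h(y,a)-h(y-1,a)$ are nonincreasing in $y$. Summation by parts in \eqref{eq:Delta} then gives
\[
\Delta(a)\le H_1-(2-2^a)H_2\le H_1-(1-a)H_2 .
\]
Taking $a=\hat a$, we obtain $1-\hat a\le H_1/H_2\le2(mR/n)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Call the patient served first the leader and the other the follower. The follower waits $10^4$ periods for its first service. The leader returns at time $10^4+1$ and waits $9999$ periods for its second. The two then alternate without waiting until the leader begins its sixteenth service, at some time $\tau$. The follower returns at $\tau+1$, waits $90$ periods, and is served during $[\tau+91,\tau+182]$. If the leader has type $17$, it returns at $\tau+181$ and waits one period. There is no other waiting. The leader has type $16$ under $S$ and type $17$ under $L$, so
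\[
\Delta(a)=10^4\cdot17^a+9999\cdot15^a+90\cdot2^a-19999\cdot16^a-91 .
\]
This gives $\Delta(0)=-1$, $1.38<\Delta(1/4)<1.40$, $-2.71<\Delta(1/2)<-2.70$ and $\Delta(1)=90$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We first express the cost through service completions, as is done for a fluid model in \cite{FHK}. Suppose that a patient with $r$ stages left completes a service at the end of period $s$. If $r>1$, the patient has returned by period $s+1+u$ with probability $\phi_u=1-(1-\gamma)^u$, where $\phi_0=0$, regardless of the past. Each $X_r(t)$ equals entries to the needy state minus completions. The entries due to the initial state and to arrivals do not depend on the policy. Hence $J_T^\pi(a)$ is a constant minus the expected total reward, where the completion above earns
\[
G_s(r)=\sum_{u=0}^{T-s-1}\big[h(r,a)-\phi_uh(r-1,a)\big].
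\]
Set $G_s=0$ for $T\le s\le\infty$. Each summand equals $(1-\phi_u)h(r,a)+\phi_u(h(r,a)-h(r-1,a))$, which is nonnegative and nondecreasing in $r$ when $a\ge1$. Therefore
\begin{equation}\label{eq:G}
G_s(r)-G_{s'}(r)\ \text{ is nonnegative and nondecreasing in $r$ whenever } s\le s' .
\end{equation}
Only finitely many states are reachable within the horizon. By dynamic programming, it suffices to show that every period and state admits an optimal action of the stated kind.

\smallskip
\noindent\textbf{Exchanging two patients. }
Suppose that an optimal continuation $\pi$ selects patient $P$, with $p$ stages left, in period $t$, while patient $Q$ waits with $q>p$ stages left. We construct a policy $\pi'$ that selects $Q$ and is no worse. It runs a virtual copy of the system under $\pi$. The real $Q$ stands in for the virtual $P$, the real $P$ stands in for the virtual $Q$, and all other patients stand in for themselves. When $\pi$ serves a virtual patient, $\pi'$ serves the stand-in. Virtual completions and returns are read from the stand-ins.

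Let $k_P$ and $k_Q$ count the services completed by the virtual $P$ and $Q$ since the start of period $t$. Once $k_P=p$, the real $Q$ is left unserved for the remainder of the exchange. The exchange ends at the start of the first period after $t$ in which one of the following holds:
\begin{enumerate}
\item[(E1)] $k_P=k_Q<p$, and the two virtual patients are both content or both waiting;
\item[(E2)] $k_P=k_Q=p$.
\end{enumerate}
In the preemptive variant, every needy patient counts as waiting at the start of a period.

We claim that, during the exchange, the virtual $Q$ is never in service while $k_P=k_Q$. A stretch of periods with $k_P=k_Q$ begins either in period $t$ or just after a completion of $Q$. In the first case $P$ is in service. In the second case $Q$ is content, so $P$ is waiting, since otherwise the exchange would end. In both cases $P$ stays needy throughout the stretch. If the nurse could select $Q$ later in the stretch, both patients would be waiting, and (E1) would end the exchange. This proves the claim. Hence $k_Q\le k_P\le p$ throughout, and the real $P$ always has enough stages to stand in.

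If (E1) occurs, the real and virtual states coincide, and from then on all patients stand in for themselves. If (E2) occurs, then in both systems $P$ is discharged and $Q$ has $q-p$ stages left. The virtual $Q$ is content. If the real $Q$ is also content, the states coincide. Otherwise $\pi'$ draws the virtual return time with its own coin flips and leaves the real $Q$ waiting until then, after which the states coincide. Thus $\pi'$ uses no future information, and the virtual system has the law prescribed by $\pi$.

The two systems have the same completions, in time and in level, except for those of $P$ and $Q$ during the exchange. Let $s_k\le s_k'$ be the periods of the $k$th completions of the virtual $P$ and $Q$ during the exchange, with $s_k'=\infty$ if the horizon ends first. For this pair, the real reward exceeds the virtual reward by
\[
\big[G_{s_k}(q-k+1)-G_{s'_k}(q-k+1)\big]-\big[G_{s_k}(p-k+1)-G_{s'_k}(p-k+1)\big],
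\]
which is nonnegative by \eqref{eq:G}. So selecting $Q$ is also optimal, which proves (a).

\smallskip
\noindent\textbf{Removing idle periods. }
Under the assumptions of (b), the nurse chooses in every period. Suppose that an optimal $\pi$ idles in period $t$ while a patient $P$ with $p$ stages left is needy. Let $\pi'$ serve $P$ instead. If this service does not finish, the states agree in period $t+1$. If it finishes, $\pi'$ follows a virtual copy of $\pi$, except that it idles whenever $\pi$ works on this stage of $P$, and it draws the outcome itself. Let that virtual service finish in period $s'\le\infty$. At that time either $P$ is discharged in both systems, or the virtual $P$ is content and we continue as after (E2). The gain is $G_t(p)-G_{s'}(p)\ge0$. So some optimal action serves a patient, and by the exchange above it may serve one with the most stages left. This proves (b).
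\end{proof}

\subsection{Proof of Lemma \ref{lem:queues} and Theorem \ref{thm:heavy}}

The arguments below apply with or without preemption. Let $A_t$ be the type of the arrival in period $t$, with $A_t=0$ if there is none, so that $EA_t=\rho\beta$. Let $\xi_t$ be independent Bernoulli($\beta$) variables that decide completions. Let $Y_t$ be the number of stages left for the patient in service, with $Y_t=0$ if the nurse idles, and put $I_t=\ind{Y_t>0}$. Let $W_t$ be the total number of stages left over all patients, and let $N_t$ be the number of content patients. Under every policy,
\[
W_{t+1}=W_t-\xi_tI_t+A_{t+1},\qquad EN_t\le1/\gamma,
\]
where the bound follows from $EN_{t+1}\le(1-\gamma)EN_t+1$. We write $\av{Z}=\limsup_T T^{-1}\sum_{t\le T}EZ_t$. Squaring the recursion gives
\begin{equation}\label{eq:drift}
E[W_{t+1}^2-W_t^2]=-2\beta(1-\rho)EW_t+2\beta E[W_t(1-I_t)]+EA_1^2+\beta(1-2\rho\beta)EI_t .
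\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:queues}]
\textbf{A reference queue. }
Let $V_1=A_1$ and $V_{t+1}=(V_t-\xi_t)^++A_{t+1}$. By induction, $W_t\ge V_t$ under every policy. The chain $V$ is a reflected random walk with bounded steps and negative drift. It has a stationary law $(p_w)$ with finite moments, and its time averages converge to their stationary values. Equating first moments gives $p_0=1-\rho$. The identity \eqref{eq:drift} for $V$, with $\ind{V_t>0}$ in place of $I_t$, then shows that the stationary mean is $\omega$.

Balancing the flows between $\{0,\dots,w\}$ and its complement gives
\[
\beta(1-\alpha)p_{w+1}=p_0\Pr(A_1>w)+\sum_{k=1}^wp_k\Pr(A_1-\xi_1>w-k).
\]
Since $E(A_1-\xi_1)<0$, we have $\sum_{j\ge0}\Pr(A_1-\xi_1>j)=E(A_1-\xi_1)^+\le\beta(1-\alpha)$. So $M_w=\max_{1\le k\le w}p_k$, with $M_0=0$, satisfies $M_{w+1}\le M_w+p_0\Pr(A_1>w)/(\beta(1-\alpha))$. We sum over $w$ and use $\alpha<1/\sum_r r\theta_r<1$ to obtain
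\begin{equation}\label{eq:pw}
p_w\le\frac{1-\rho}{1-\alpha}\le K(1-\rho)\qquad\text{for all }w\ge0 .
\end{equation}

\smallskip
\noindent\textbf{Total work. }
Consider $S$ or $L$. When the nurse idles, every patient is content, so $W_t(1-I_t)\le RN_t$. Summing \eqref{eq:drift} shows that $\av{W}<\infty$. The state process is a Markov chain that can reach the empty state from every state, and only finitely many states have a given value of $W$. Hence it is positive recurrent on the states reachable from the empty state. Let $\nu$ be its stationary law. Since the system starts empty, its law at any time is at most $\nu/\nu(\text{empty})$. By Fatou's lemma, $W$ has a finite stationary mean, and by dominated convergence the time averages used below converge to stationary means. In particular, $\av{I}=\rho$. Now \eqref{eq:drift} and $W_t\ge V_t$ give
\begin{equation}\label{eq:W}
\omega\le\av{W}\le\omega+\frac{\av{W(1-I)}}{1-\rho}.
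\end{equation}

Suppose that $W_{t+1}=w$ and $I_{t+1}=0$. Then $V_t\le W_t\le w+1$ and $N_t\ge w/R-1$. Moreover, none of the $N_t$ content patients returned at the end of period $t$. Thus
\[
\Pr(W_{t+1}=w,\ I_{t+1}=0)\le \Pr(V_t\le w+1)\,e^{-\gamma(w/R-1)} .
\]
By \eqref{eq:pw}, $\av{W(1-I)}\le K(1-\rho)\sum_{w\ge1}w(w+2)e^{-\gamma(w/R-1)}$. The series converges, so \eqref{eq:W} gives $\av{W}\le\omega+K$. Content patients hold at most $R/\gamma$ stages on average. Therefore
\begin{equation}\label{eq:needy}
\Big|\sum_r r\,x_r^\pi-\omega\Big|\le K,\qquad\pi\in\{S,L\}.
\end{equation}

\smallskip
\noindent\textbf{Patients with priority. }
Under $L$, let $\mathcal H=\{2,\dots,R\}$ and $f(r)=(r-1)^+$. Under $S$, let $\mathcal H=\{1,\dots,R-1\}$ and $f(r)=r\ind{r<R}$. Let $U_t$ be the sum of $f(\text{stages left})$ over all patients. A completion lowers $U_t$ by one if $Y_t\in\mathcal H$, and otherwise raises it by at most $R-1$. In both cases $Ef(A_1)\le\beta-\varepsilon$, where $\varepsilon=\alpha\theta_R\ge\beta\theta_R/(2R)$. The steps of $U$ are at most $2R$ in absolute value, so
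\begin{equation}\label{eq:U}
E[U_{t+1}^2-U_t^2]\le-2\varepsilon EU_t+2R\,E[U_t\ind{Y_t\notin\mathcal H}]+4R^2 .
\end{equation}

Suppose that $Y_t\notin\mathcal H$, and let $t-k$ be the last period up to $t$ in which the nurse was free to choose. In that period no needy patient had a stage count in $\mathcal H$. Since $f$ vanishes outside $\mathcal H$, we have $U_{t-k}\le RN_{t-k}$. Also $\xi_{t-k}=\dots=\xi_{t-1}=0$, so $U_t\le RN_{t-k}+Rk$. These $k$ variables are independent of $N_{t-k}$. Hence
\[
E[U_t\ind{Y_t\notin\mathcal H}]\le\sum_{k\ge0}(1-\beta)^kR\,(1/\gamma+k)\le K .
\]
Summing \eqref{eq:U} gives $\av{U}\le K$, so $x_r^\pi\le K$ for $r\in\mathcal H$. The estimate for the one remaining class follows from \eqref{eq:needy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
(a) Lemma~\ref{lem:queues} gives, for all $a\ge0$,
\begin{equation}\label{eq:costs}
|\bar J^S(a)-R^{a-1}\omega|\le KR^a,\qquad|\bar J^L(a)-\omega|\le KR^a .
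\end{equation}
For $1\le r\le R$ we have $r^a\ge r\min(1,R^{a-1})$. Under any policy, $\sum_r rX_r(t)\ge V_t-RN_t$. Therefore
\[
\bar J^*(a)\ge\min(1,R^{a-1})\,(\omega-R/\gamma).
\]
Together with \eqref{eq:costs}, this gives both gaps. The limit of the ratio follows because $\omega\to\infty$.

(b) Let $\bar D_y=\sum_{r\ge y}(x_r^S-x_r^L)$. As in \eqref{eq:Delta},
\[
\bar J^S(a)-\bar J^L(a)=\bar D_1+\sum_{y=2}^R\big(y^a-(y-1)^a\big)\bar D_y .
\]
By Lemma~\ref{lem:queues}, $\bar D_1\le-(1-1/R)\omega+K$, and $\bar D_y\ge\omega/R-K$ for $2\le y\le R$. Choose $\rho_0$ so that the first bound is negative and the second is positive for all $\rho\ge\rho_0$. For $y\ge2$, the function $y^a-(y-1)^a$ increases strictly from $0$ to $\infty$ on $a\ge0$. So the cost difference is continuous, strictly increasing, negative at $0$ and unbounded above. It has a unique zero $\hat a>0$.

At this zero, \eqref{eq:costs} gives $|1-R^{1-\hat a}|\le K/\omega\le K(1-\rho)$. Increase $\rho_0$ so that the last bound is at most $1/2$. Taking logarithms gives $|\hat a-1|\le K(1-\rho)$. Finally, if $\beta=1$ or preemption is allowed, Theorem~\ref{thm:order}(b) gives $\bar J^L(1)\le\bar J^S(1)$, and so $\hat a\le1$.
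\end{proof}

\end{document}
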